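# Validating Any Learning Algorithm Without Holding Out Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the error of a model trained on all the available labels is a basic step in applying machine learning. Known distribution-free guarantees assume that the algorithm is stable or that its output has small complexity. Recent lower bounds show that, at a prescribed sample size, some algorithms admit no accurate estimator at all. We show that a small amount of unlabeled data makes such failures rare for every algorithm.

Our estimator treats the algorithm as a black box and uses $O(\epsilon^{-2}\log T)$ unlabeled points. For every classification algorithm and every distribution, it is $\epsilon$-accurate at all but $O(\epsilon^{-4}\log T)$ of the sample sizes $1,\dots,T$. We prove that both bounds are optimal up to constants once $T$ exceeds a fixed polynomial in $1/\epsilon$. Without unlabeled data, the number of failures can be linear in $T$. We also characterize the binary-valued losses for which such a guarantee is possible, and apply our results to selecting the graph in semi-supervised learning from a single instance.

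## 1 Introduction

When labels are expensive, one would like to spend all of them on training and still know how well the resulting model predicts. A holdout set does not achieve this, since it evaluates a model trained on fewer examples, and retraining on the full sample may change the error. The difficulty is acute in semi-supervised learning, where the same few labels are used to choose a graph, tune its parameters and fit the classifier.

Past work obtains guarantees by restricting the algorithm. The training error is accurate for classes of small VC dimension, and the leave-one-out estimate is accurate for local or stable rules (Rogers and Wagner, 1978; Devroye and Wagner, 1979; Bousquet and Elisseeff, 2002). Gastpar et al. (2024a,b) ask which algorithms admit an accurate estimate of any kind. They exhibit algorithms that do not, even if the estimator is designed for the algorithm. Their lower bounds fix the sample size first and choose the hard distributions afterwards. This leaves open whether one distribution can defeat estimation at many sample sizes, and whether any distribution-free guarantee covers all algorithms.

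In this work we settle both questions. The answer depends on whether the estimator has unlabeled data. If it has none, one distribution can defeat it at a constant fraction of the sample sizes. If it has a small unlabeled sample, it can track the error of any classification algorithm at all but logarithmically many sample sizes.

In more detail, our estimator maintains surrogate labels for the unlabeled points and scores the current model against them. The surrogate labels need not be close to the true ones. They are corrected whenever an earlier model turns out to have been scored badly, which can be detected on the examples that arrived after that model was trained. Few corrections are ever needed, and every inaccurate estimate is soon followed by one.

### 1.1 Main Contributions

- (Section 3) We give an explicit estimator that is $\epsilon$-accurate at all but $O(\epsilon^{-4}\log T)$ of the first $T$ sample sizes. It applies to classification with any number of classes and to bounded Lipschitz regression. It yields guarantees for model selection, for transductive learning, and for a single sample whose size is random.
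- (Section 4) We show that $\Omega(\epsilon^{-4}\log T)$ failures are unavoidable for binary classification when $T\ge\epsilon^{-30}$, even if the estimator knows the algorithm and the feature distribution. We also show that our unlabeled sample size is optimal.
- (Section 5) We prove a dichotomy for losses with values in $\{0,1\}$. The number of failures is logarithmic in $T$ if the loss has finite Littlestone dimension, and can be linear in $T$ otherwise.

### 1.2 Related Work

**Error estimation.** Distribution-free bounds for the leave-one-out estimate go back to Rogers and Wagner (1978) and Devroye and Wagner (1979), and were extended by Kearns and Ron (1999). Bax et al. (2019) give dimension-free bounds for nearest neighbor rules using a different estimator. The closest negative results are those of Gastpar et al. (2024a,b). The second of these papers also shows that sufficiently stable algorithms are estimable, and relates estimability to the conditional variance of the loss. Luo and Barber (2024) prove hardness for black-box tests of algorithm performance. Elder (2016) uses error-correcting codes to keep a posterior uncertain in adaptive data analysis, an effect that also underlies our lower bounds.

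**Validation with unlabeled data.** Madani et al. (2004) and Kääriäinen (2005) use the disagreement between classifiers on unlabeled points to assess their error. The resulting bounds can be loose when retraining changes many predictions. For graph-based learning, stability bounds depend on the spectrum of the graph or on the regularization (Belkin et al., 2004; Cortes et al., 2009). Balcan and Sharma (2021) learn the graph with guarantees, using multiple problem instances. We need neither small disagreement nor any condition on the graph.

**Online methods.** Progressive validation (Blum et al., 1999) tests each model on the next example. It estimates the average error of the sequence of models, whereas we estimate the error of the current one. Answering queries from a surrogate dataset that is corrected only after a mistake is an idea from private query release (Roth and Roughgarden, 2010; Hardt and Rothblum, 2010; Gupta et al., 2012). Our upper bound combines these two ideas. Our main lower bound combines successive decoding of superposition codes (Joseph and Barron, 2014), soft covering (Han and Verdú, 1993), and the trade-off between delay and false alarms in change detection (Lorden, 1971).

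## 2 Notation and Formal Setup

Let $\mathcal X$, $\mathcal Y$ and $\mathcal A$ be the spaces of features, labels and predictions, and let $\ell:\mathcal A\times\mathcal Y\to[0,1]$ be a loss. All functions are assumed measurable. Examples $(X_1,Y_1),(X_2,Y_2),\dots$ are drawn independently from an unknown distribution $P$. The risk of $h:\mathcal X\to\mathcal A$ is $L(h)=\mathbb E_P\,\ell(h(X),Y)$.

A *learning algorithm* maps the first $t$ examples and an independent random seed to a hypothesis $h_t$. We assume nothing else about it. It may depend on $t$ and on the order of the examples, and its seed may include unlabeled data of its own.

*Problem statement*: We are given a *pool* $z_1,\dots,z_u$ of unlabeled points, drawn from the feature marginal of $P$ independently of each other and of everything else. At each time $t\in[T]=\{1,\dots,T\}$, an *estimator* sees the pool, the first $t$ examples and the hypotheses $h_1,\dots,h_t$. It outputs a number $\hat L_t$, possibly using its own randomness. We want $\hat L_t$ to be close to $L(h_t)$. Every label that the estimator has seen was available for training $h_t$.

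**Definition 1 (Bad sample size).** A sample size $t$ is *bad* if $|\hat L_t-L(h_t)|>\epsilon$. We write $B_T$ for the number of bad sample sizes in $[T]$.

The loss enters our upper bound through the following online game.

**Definition 2 (Forecaster).** In each round $s=1,\dots,m$, a forecaster chooses a function $f_s:\mathcal A\to\mathbb R$ determined by the previous rounds, and then receives a pair $(a_s,\sigma_s)\in\mathcal A\times\{\pm1\}$. It is an *$(m,\epsilon)$-forecaster* for $\ell$ if, for every sequence of pairs and every $y\in\mathcal Y$,
$$\sum_{s=1}^m\sigma_s\big(f_s(a_s)-\ell(a_s,y)\big)\le \frac{\epsilon m}{4}.$$

Online gradient descent provides forecasters for the usual losses.

**Lemma 2.1.** *Suppose $\ell(a,y)=g(a)+\langle\phi(a),\psi(y)\rangle$ in a Hilbert space, with $\|\phi(a)\|\le\kappa$ and $\|\psi(y)\|\le1$. Then $\ell$ has an $(m,\epsilon)$-forecaster with $m=\lceil16\kappa^2/\epsilon^2\rceil$.*

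*Proof.* Put $\alpha=1/(\kappa\sqrt m)$, $v_1=0$, $f_s(a)=g(a)+\langle\phi(a),v_s\rangle$ and $v_{s+1}=v_s-\alpha\sigma_s\phi(a_s)$. Then
$$\|v_{s+1}-\psi(y)\|^2\le\|v_s-\psi(y)\|^2-2\alpha\sigma_s\big(f_s(a_s)-\ell(a_s,y)\big)+\alpha^2\kappa^2 .$$
Telescoping bounds the sum in Definition 2 by $1/(2\alpha)+\alpha\kappa^2m/2=\kappa\sqrt m\le\epsilon m/4$. ∎

The classification loss equals $1-\langle e_a,e_y\rangle$ for an orthonormal family $(e_y)$, so $\kappa=1$ for any number of classes. If $\mathcal Y=[0,1]$ and $\ell$ is $\kappa$-Lipschitz in $y$, the lemma applies in $L^2[0,1]$ with $g(a)=\ell(a,0)$, $\phi(a)=\partial_y\ell(a,\cdot)$ and $\psi(y)=\mathbb I_{[0,y]}$.

## 3 Error Estimation with Delayed Feedback

We describe the estimator for $K$ learning algorithms at once, since this allows us to select among them. Let $H_t$ be the list of their $K$ hypotheses at time $t$. We call $t$ bad if any of the $K$ estimates is off by more than $\epsilon$.

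The estimator runs one copy of the forecaster for each pool point. If $f^j$ is the current function of copy $j$, the *surrogate risk* of $h$ is
$$F(h)=\frac1u\sum_{j=1}^u f^j\big(h(z_j)\big).$$
For a delay $k$ and $h\in H_t$, the *delayed score*
$$\tilde L_t(h)=\frac1k\sum_{i=1}^k\ell\big(h(X_{t+i}),Y_{t+i}\big)$$
becomes available at time $t+k$.

> **Algorithm 1** SurrogateValidation$(\epsilon,k,m)$
>
> **Input:** Pool $z_1,\dots,z_u$, an $(m,\epsilon)$-forecaster, delay $k$.
>
> For $t=1,\dots,T$:
> 1. Receive $(X_t,Y_t)$ and the hypotheses $H_t$.
> 2. If $t>k$ and fewer than $m$ updates have been made, look for $h\in H_{t-k}$ with $|F(h)-\tilde L_{t-k}(h)|>\epsilon/2$.
> 3. If one is found, *update*: set $\sigma=\operatorname{sign}(F(h)-\tilde L_{t-k}(h))$ and give the pair $(h(z_j),\sigma)$ to copy $j$, for every $j$.
> 4. Output the estimate $F(h)$ for each $h\in H_t$.

After an $m$-th update the functions $f^j$ are left unchanged. The proof shows that this update is unlikely to occur.

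**Theorem 3.1.** *Suppose $\ell$ has an $(m,\epsilon)$-forecaster. Let $k=\lceil32\epsilon^{-2}\ln(4KT/\delta)\rceil$ and $u\ge k$. For any $K$ learning algorithms and any distribution $P$, with probability at least $1-\delta$, Algorithm 1 satisfies $B_T\le mk$. In particular, for classification,*
$$B_T\le\left\lceil\frac{16}{\epsilon^2}\right\rceil\left\lceil\frac{32}{\epsilon^2}\ln\frac{4KT}{\delta}\right\rceil .$$

*Proof.* For the analysis, give the pool points hidden labels $y_j$ so that the pairs $(z_j,y_j)$ are independent draws from $P$. Let $V(h)=\frac1u\sum_j\ell(h(z_j),y_j)$. The list $H_t$ is independent of the labeled pool and of the examples after time $t$. By Hoeffding's inequality, each of the bounds
$$|V(h)-L(h)|\le\epsilon/8\quad(t\le T),\qquad|\tilde L_t(h)-L(h)|\le\epsilon/8\quad(t\le T-k),\tag{1}$$
for $h\in H_t$, fails with probability at most $2e^{-k\epsilon^2/32}\le\delta/(2KT)$. Hence they all hold with probability at least $1-\delta$. Assume that they do.

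We first count the updates. If an update uses $h$ and $\sigma$, then (1) gives
$$\frac1u\sum_{j=1}^u\sigma\Big(f^j(h(z_j))-\ell(h(z_j),y_j)\Big)=\sigma\big(F(h)-V(h)\big)>\frac\epsilon2-\frac\epsilon4=\frac\epsilon4 .$$
If there were $m$ updates, the left-hand sides would sum to more than $\epsilon m/4$. Definition 2, applied to copy $j$ with label $y_j$ and averaged over $j$, bounds the same sum by $\epsilon m/4$. So there are at most $m-1$ updates.

Now let $t\le T-k$ be bad, as witnessed by $h\in H_t$. If no update occurs at times $t+1,\dots,t+k-1$, then $F$ is unchanged when step 2 is reached at time $t+k$. At that point $|F(h)-\tilde L_t(h)|>7\epsilon/8$ by (1), so an update occurs. Thus every bad $t\le T-k$ is among the $k$ times that precede some update. Including the last $k$ times, we get $B_T\le(m-1)k+k$. ∎

At every sample size that is not bad, the hypothesis with the smallest estimate has risk at most $\min_{h\in H_t}L(h)+2\epsilon$. Both the selected model and its competitors are trained on all $t$ examples.

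The argument also covers the transductive setting. There are $N$ points with fixed labels, which are revealed in uniformly random order. The algorithms and the estimator see all $N$ feature vectors. The target at time $t$ is the average loss $L^{\rm tr}_t(h)$ on the $N-t$ points that are still unlabeled.

**Theorem 3.2.** *Consider transductive classification with $T\le N/2$. There is an estimator such that, for any $K$ algorithms and any labeling, with probability at least $1-\delta$, all $K$ errors $L^{\rm tr}_t(h)$ are estimated within $\epsilon$ at all but $O(\epsilon^{-4}\log(2KT/\delta))$ times $t\le T$.*

*Proof.* Use all $N$ points as the pool. For $h\in H_t$,
$$V(h)=s_t(h)+(1-t/N)L_t^{\rm tr}(h),$$
where $s_t(h)$, the total loss on the revealed points divided by $N$, is known at time $t$. Run Algorithm 1 with accuracy $\epsilon/2$ and with the delayed score replaced by $s_t(h)+(1-t/N)\tilde L_t(h)$. Hoeffding's inequality also holds for sampling without replacement (Hoeffding, 1963). So (1) holds with $V$ in place of $L$ and $\epsilon/2$ in place of $\epsilon$, and the rest of the proof is unchanged. Solving for $L_t^{\rm tr}(h)$ at most doubles the estimation error. ∎

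For example, the $K$ algorithms may be mincut (Blum and Chawla, 2001) or harmonic (Zhu et al., 2003) classifiers on $K$ arbitrary graphs. Theorem 3.2 then selects a nearly best graph from a single instance, at all but logarithmically many label budgets. With $K=1$ it validates any pipeline that tunes the graph on the training labels, however rich the graph family is.

If the number of labels is itself random, we obtain a guarantee for a single dataset.

**Theorem 3.3.** *Consider one classification algorithm and a sample size $M\ge1$ that is independent of everything else. Suppose the law of $M$ is unimodal with largest probability $\mu$. For every integer $W\ge2$ there is an estimator that evaluates at most $W$ of the hypotheses $h_t$, uses $O(\epsilon^{-2}\log W)$ unlabeled points, and satisfies*
$$\Pr\big(|\hat L_M-L(h_M)|>\epsilon\big)=O\!\left(\frac{\log W}{\epsilon^4}\Big(\frac1W+\mu\Big)\right).$$

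*Proof.* Split the positive integers into consecutive blocks of length $W$, and restart Algorithm 1 in each block. Only the block containing $M$ has to be run. Treat the examples before a block as part of the seed. Theorem 3.1 with $T=W$ and $\delta=1/W$ shows that each block has $O(\epsilon^{-4}\log W)$ bad times in expectation.

It remains to sum, over the blocks, the largest value of $\Pr(M=t)$ in the block. The block containing the mode and its neighbors contribute at most $3\mu$. In any other block, the largest probability is at most the average probability in the adjacent block nearer the mode. These blocks contribute at most $1/W$ in total. ∎

A Poisson sample size with mean $n$ has $\mu=O(n^{-1/2})$. Taking $W\approx\sqrt n$ gives failure probability $O(\epsilon^{-4}n^{-1/2}\log n)$, uniformly over all algorithms and all distributions.

## 4 Optimality of the Guarantees

With $K=1$ and $\delta=1/T$, Theorem 3.1 gives $\mathbb E B_T=O(\epsilon^{-4}\log T)$. The bound is the product of the number of corrections, of order $\epsilon^{-2}$, and the delay of each, of order $\epsilon^{-2}\log T$. One might hope to avoid the delay by using the training examples, the code of the algorithm, or more unlabeled data. Our main lower bound shows that the full product is necessary.

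**Theorem 4.1.** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and $T\ge\epsilon^{-30}$, there are a finite set $\mathcal X$ and a deterministic binary classification algorithm such that, for every estimator and every pool size, some distribution with uniform marginal on $\mathcal X$ gives*
$$\mathbb E B_T\ge c_0\,\epsilon^{-4}\ln T .$$

*Proof Sketch.* The label has correlation $\Theta(\epsilon)$ with each of $\Theta(\epsilon^{-2})$ hidden features. Each is placed in a block of irrelevant features, and the size of the block determines the sample size at which it becomes identifiable. Around that sample size, the algorithm predicts with the most likely feature of the block. Most blocks contain no hidden feature, and the algorithm visits them in the same way.

An estimator with few failures can only rarely report a good classifier in an empty block. It must therefore wait until the likelihood ratio for the block reaches $T^{\Omega(1)}$. The algorithm already outputs the hidden feature once this ratio is a large constant, which happens $\Omega(\epsilon^{-2}\log T)$ examples earlier. We plant the hidden features one at a time, and show that planting one has a negligible effect on all earlier sample sizes. The full proof is in Appendix A. □

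Next we show that the unlabeled data is needed, and in the amount that we use.

**Theorem 4.2.** *For every $\epsilon\le1/8$ and $T$, there is a deterministic binary classification algorithm such that, for every $u\ge0$ and every estimator with a pool of size $u$, some distribution gives*
$$\mathbb E B_T\ge\tfrac18\lfloor T/2\rfloor\,e^{-64\epsilon^2u}.$$

*Proof.* Let $\mathcal X=\{0,1\}^{2^T}$ and let the label always be $0$. Draw independent fair signs $\theta_i$. Given $\theta$, let the features be independent, with $\Pr(x_i=1)=\frac12+2\epsilon\theta_i$. Call feature $i$ *balanced* at time $t$ if it equals $1$ on exactly half of the first $t$ examples. The algorithm outputs $h_t(x)=x_i$ for the first balanced feature $i$, and a constant if there is none.

Fix an even $t\le T$. The features are balanced independently, each with probability
$$\binom{t}{t/2}\Big(\frac14-4\epsilon^2\Big)^{t/2}\ge\Big(\frac38\Big)^{t/2}\ge2^{-T}.$$
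So a balanced feature exists with probability at least $1/2$. Condition on such a labeled sample, and let $i$ be the chosen feature. Both values of $\theta_i$ have the same likelihood, so $\theta_i$ is still a fair sign, independent of the other signs. The only further information about it consists of the $u$ values of feature $i$ in the pool.

Since $L(h_t)=\frac12+2\epsilon\theta_i$, an $\epsilon$-accurate estimate identifies $\theta_i$. The Kullback–Leibler divergence between the two laws of one value is $4\epsilon\ln\frac{1+4\epsilon}{1-4\epsilon}\le64\epsilon^2$. Any test between two equally likely laws at divergence $\Delta$ errs with probability at least $e^{-\Delta}/4$ (Bretagnolle and Huber, 1979). Hence $t$ is bad with probability at least $e^{-64\epsilon^2u}/8$. Sum over even $t$, and choose $\theta$ for which the expectation is at least its average. ∎

With $u=0$, a constant fraction of the sample sizes are bad in expectation. Even the weak guarantee $\mathbb EB_T\le\sqrt T$ requires $u=\Omega(\epsilon^{-2}\log T)$ for large $T$, which matches Theorem 3.1.

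## 5 Losses That Admit Validation

Theorem 3.1 requires a forecaster for the loss. We now show that, for binary-valued losses, this requirement is necessary. The *Littlestone dimension* of $\ell:\mathcal A\times\mathcal Y\to\{0,1\}$ is that of the class $\{\ell(\cdot,y):y\in\mathcal Y\}$. It is the largest depth of a complete binary tree, with internal nodes labeled by elements of $\mathcal A$, such that each root-to-leaf path agrees with some function in the class.

We use two known facts.

1. For a class of Littlestone dimension $d\ge1$ and a horizon $m\ge d$, there is a deterministic online algorithm with predictions in $[0,1]$ whose regret under the absolute loss is $O(\sqrt{dm\ln(em/d)})$ on every binary-labeled sequence. It runs exponential weights over at most $(em/d)^d$ experts (Ben-David et al., 2009).
2. If the Littlestone dimension is infinite, then for every $n$ there are $a_1,\dots,a_n$ and $y_1,\dots,y_n$ with $\ell(a_i,y_j)=\mathbb I[i\le j]$. This is a theorem of Shelah; see Alon et al. (2019).

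**Theorem 5.1.** *Let $\ell$ take values in $\{0,1\}$ and have Littlestone dimension $d\ge1$. Let $\epsilon\le1/6$ and $T\ge2$.*

*(a) If $d<\infty$, then $O(\epsilon^{-2}\log T)$ unlabeled points suffice to obtain $\mathbb EB_T=O(d\,\epsilon^{-4}\log(1/\epsilon)\log T)$ for every algorithm and every distribution.*

*(b) If $d=\infty$, there are a deterministic algorithm and a feature marginal such that, for every estimator and every pool size, some distribution with this marginal gives $\mathbb EB_T\ge T/3$.*

*Proof.* (a) Present the pair $(a_s,\sigma_s)$ to the online algorithm of fact 1 as the instance $a_s$ with label $(1-\sigma_s)/2$. Let $f_s(a)$ be the prediction it would make on $a$ in round $s$. Its regret against $\ell(\cdot,y)$ is exactly the sum in Definition 2. We obtain an $(m,\epsilon)$-forecaster with $m=O(d\epsilon^{-2}\log(1/\epsilon))$. Apply Theorem 3.1 with $\delta=1/T$.

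(b) We use polynomial secret sharing (Shamir, 1979). Take a prime $p>4T^2$, order $\mathbb F_p$ as $0<1<\dots<p-1$, and order $\mathbb F_p^T$ lexicographically. By fact 2 with $n=p^T+1$, we may identify $\mathbb F_p^T$ with a set of labels so that the following holds. For each $v\in\mathbb F_p^T$ some prediction $a_v$ has loss $\mathbb I[y\ge v]$, and some prediction $a_\infty$ has loss $0$ on all these labels.

Draw independent polynomials $g_1,\dots,g_T$ over $\mathbb F_p$. The polynomial $g_t$ has degree at most $t$, its constant term $s_t$ is uniform in $\{0,1\}$, and its other coefficients are independent and uniform in $\mathbb F_p$. Let $X$ be uniform on $\mathbb F_p\setminus\{0\}$ and let $Y=(g_1(X),\dots,g_T(X))$. The pool carries no information about the polynomials.

Fix $t\le T$. With probability at least $7/8$, the points $X_1,\dots,X_t$ are distinct. The sample then determines $g_1,\dots,g_{t-1}$. It leaves exactly two equally likely candidates $g^0,g^1$ for $g_t$, one for each value of $s_t$. Their difference is a nonzero polynomial of degree at most $t$, so they differ at every unsampled point. Hence, for some $s\in\{0,1\}$ computable from the sample, the set $E=\{x\neq0:g^s(x)>g^{1-s}(x)\}$ has probability at least $3/8$.

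The algorithm predicts $a_\infty$ outside $E$. At $x\in E$ it predicts $a_v$ with
$$v=\big(g_1(x),\dots,g_{t-1}(x),g^s(x),0,\dots,0\big).$$
If the sampled points are not distinct, it predicts $a_\infty$ everywhere. When they are distinct, $L(h_t)=\Pr(X\in E)\,\mathbb I[s_t=s]$. This takes two equally likely values that are more than $2\epsilon$ apart. So $t$ is bad with probability at least $7/16$. Sum over $t$ and fix the polynomials by averaging. ∎

Part (b) applies to the loss $\mathbb I[y\ge a]$ on the real line. Thus the coverage of an arbitrary learned upper prediction bound cannot be tracked in this way, although the squared error of an arbitrary bounded regression method can.

## 6 Conclusion

We show that a small unlabeled sample suffices to estimate the error of any classification algorithm, trained on all its labels, at almost every sample size. For small $\epsilon$ and $T\ge\epsilon^{-30}$, the minimax expected number of exceptions is $\Theta(\epsilon^{-4}\log T)$, and $\Theta(\epsilon^{-2}\log T)$ unlabeled points are needed to attain it. Among binary-valued losses, finite Littlestone dimension characterizes when the exceptions can be made rare.

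The exceptional sample sizes depend on the distribution and on the sample, and the estimator does not identify them as they occur. We therefore give no guarantee at one prescribed sample size, in line with the earlier impossibility results. We have not optimized the exponent $30$. The exact rate for smaller $T$, and the best dependence on $\epsilon$ for a Poisson sample size, remain open.

## A Proof of Theorem 4.1

**Theorem 4.1 (restated).** *There are absolute constants $c_0,\epsilon_0>0$ with the following property. For every $\epsilon\le\epsilon_0$ and $T\ge\epsilon^{-30}$, there are a finite set $\mathcal X$ and a deterministic binary classification algorithm such that, for every estimator and every pool size, some distribution with uniform marginal on $\mathcal X$ gives $\mathbb E B_T\ge c_0\epsilon^{-4}\ln T$.*

Set
$$\gamma=10\epsilon,\qquad r=\Big\lfloor\frac1{8\gamma^2}\Big\rfloor,\qquad D=\Big\lfloor\frac{\ln T}{40\gamma^2}\Big\rfloor,\qquad w=\lceil T^{2/3}\rceil,\qquad Q=\Big\lfloor\frac T{2wr}\Big\rfloor .$$
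We will prove $\mathbb EB_T\ge rD/2$. By choosing $\epsilon_0$ small, we may assume that $\gamma\le1/4$ and that $T$ exceeds any given absolute constant. In particular $Q\ge T^{1/3}/(8r)$.

All distributions below have the same feature marginal. We therefore regard the pool and the estimator's randomness as a seed, which has a fixed law and is independent of the labeled examples.

### A.1 The Distributions

Divide the times $1,\dots,2wrQ$ into $r$ consecutive *stages*, and each stage into $Q$ consecutive *windows*. Window $q$ of stage $j$ has the form $(c-w,c+w]$, with center $c=c_{j,q}$. It owns a block $I_{j,q}$ of coordinates, whose size is fixed below, and the blocks are disjoint. The feature vector $x$ consists of one independent fair sign for each coordinate. Labels are in $\{\pm1\}$.

Given *planted* coordinates $i_1,\dots,i_j$, where $i_l$ belongs to stage $l$, define
$$\eta_0=0,\qquad\eta_l(x)=\eta_{l-1}(x)+\gamma\,x_{i_l}\,\mathbb I\big[|\eta_{l-1}(x)|<1/2\big].$$
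Then $|\eta_l|\le3/4$. Let $P_j$ be the distribution with $P_j(y\mid x)=(1+y\eta_j(x))/2$.

The sequence $(\eta_l)$ is a martingale as the stages are revealed. Consequently, for $l\le j$, the label and the coordinates of stages $1,\dots,l$ have the same joint law under $P_j$ as under $P_l$. Also $\mathbb E\eta_{l-1}^2\le r\gamma^2\le1/8$, so $\pi_l:=\Pr(|\eta_{l-1}|<1/2)\ge1/2$. Under $P_j$, the classifier $x\mapsto x_i$ has risk
$$\begin{cases}\frac12-\frac{\gamma\pi_l}2\le\frac12-\frac{5\epsilon}2&\text{if }i=i_l\text{ for some }l\le j,\\[2pt]\frac12&\text{otherwise.}\end{cases}\tag{2}$$

Fix $i_1,\dots,i_{j-1}$. If coordinate $i$ is planted at stage $j$, the density of $P_j$ with respect to $P_{j-1}$ is
$$\rho_i(x,y)=1+\gamma\,b(x,y)\,x_i,\qquad b(x,y)=\frac{y\,\mathbb I[|\eta_{j-1}(x)|<1/2]}{1+y\,\eta_{j-1}(x)} .$$
We have $|b|\le2$, and $|b|\ge2/3$ with probability at least $1/2$. In particular $|\ln\rho_i|\le4\gamma$.

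Let $J_j=\mathbb E_{P_j}\ln\rho_i=\mathbb E_{P_{j-1}}\rho_i\ln\rho_i$. This number depends on $j$ but not on which coordinates are planted. Under $P_{j-1}$, the sign $x_i$ is fair and independent of $b$. For $|s|\le1/2$, the quantity $\frac12[(1+s)\ln(1+s)+(1-s)\ln(1-s)]$ is at least $s^2/2$. Hence $J_j\ge\gamma^2/9$. We choose
$$|I_{j,q}|=\lceil\exp(J_j\,c_{j,q})\rceil ,$$
and define the *weight* of $i\in I_{j,q}$ at time $t$ by
$$W_t(i)=\frac1{|I_{j,q}|}\prod_{s\le t}\rho_i(X_s,Y_s).$$
If $i$ is not planted, then $x_i$ is independent of the label and of all other coordinates. So $W_t(i)$ is a nonnegative martingale with mean $1/|I_{j,q}|$. The weight of a planted coordinate instead passes from small to large during its window.

**Lemma A.1.** *Suppose $i\in I_{j,q}$ is planted, and let $c=c_{j,q}$. Each of the events $W_{c-w}(i)\le T^{-6}$ and $W_{c+w}(i)\ge T^2$ has probability at least $1-T^{-3}$.*

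*Proof.* For $t\le T$, the sum $\sum_{s\le t}\ln\rho_i(X_s,Y_s)$ has mean $J_jt$ and independent terms in $[-4\gamma,4\gamma]$. By Hoeffding's inequality, a deviation of $J_jw/2$ in a given direction has probability at most
$$\exp\Big(-\frac{J_j^2w^2}{128\gamma^2T}\Big)\le\exp\Big(-\frac{\gamma^2T^{1/3}}{10368}\Big)\le T^{-3},$$
where we used $\gamma^2\ge T^{-1/15}$. The claim follows because $J_jc\le\ln|I_{j,q}|\le J_jc+\ln2$ and $J_jw/2\ge6\ln T+\ln2$. ∎

### A.2 The Learning Algorithm

The weights of stage $j$ depend on $i_1,\dots,i_{j-1}$. The algorithm computes them with its own guesses in place of these coordinates.

- At a time $t$ in window $(j,q)$, it outputs $x\mapsto x_i$ for the first $i\in I_{j,q}$ of largest computed weight at time $t$.
- At the end of stage $j$, it guesses that $i_j$ is the first coordinate of the stage whose computed weight was at least $T^2$ at the end of its own window. If there is none, it guesses the first coordinate of the stage.
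- After the last stage, it outputs a constant classifier.

The algorithm depends only on $\epsilon$ and $T$.

Suppose the data come from $P_j$, and that the first wrong guess is made at a stage $l\le j$. The computed weights of that stage are then the true ones. So either $i_l$ ends its window with weight below $T^2$, or an unplanted coordinate ends its window with weight at least $T^2$. By Lemma A.1 and Markov's inequality, this has probability at most $T^{-3}+QT^{-2}$. Summing over $l$ gives
$$\Pr(\text{some guess in stages }1,\dots,j\text{ is wrong})\le2/T .\tag{3}$$

### A.3 Planting One Coordinate

Fix $i_1,\dots,i_{j-1}$ and a window of stage $j$, with center $c$ and block $I$. Let $\mathbb P_0$ be the law of the seed and the examples under $P_{j-1}$. Let $\mathbb P_1$ be their law when $i_j$ is first drawn uniformly from $I$ and the examples are then drawn from $P_j$. On the seed and the first $t$ examples, the density of $\mathbb P_1$ with respect to $\mathbb P_0$ is
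$$\Lambda_t=\sum_{i\in I}W_t(i).$$
The next lemma shows that the new coordinate is undetectable before its window.

**Lemma A.2.** $\mathbb E_0|\Lambda_{c-w}-1|\le3T^{-3}$.

*Proof.* We omit the time index $c-w$. Let $\mathcal G$ be generated by the labels and the coordinates of earlier stages. Under $\mathbb P_0$ and given $\mathcal G$, the weights $W(i)$, $i\in I$, are independent, each with mean $1/|I|$.

Put $\Lambda'=\sum_{i\in I}W(i)\,\mathbb I[W(i)\le T^{-6}]$. Its conditional variance is at most $T^{-6}\sum_i\mathbb E_0[W(i)\mid\mathcal G]=T^{-6}$. Since $|I|\,W(i)$ is the density of the sample when $i$ is planted, Lemma A.1 gives $\mathbb E_0(\Lambda-\Lambda')\le T^{-3}$. Using $\mathbb E_0[\Lambda\mid\mathcal G]=1$, we conclude that
$$\mathbb E_0|\Lambda-1|\le\mathbb E_0\big|\Lambda'-\mathbb E_0[\Lambda'\mid\mathcal G]\big|+2\,\mathbb E_0(\Lambda-\Lambda')\le3T^{-3}.\qquad∎$$

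Inside the window, the algorithm finds the coordinate well before the evidence for it becomes large.

**Lemma A.3.** *Let $R=12020\,T^{1/10}$. With $\mathbb P_1$-probability at least $0.8$, the window contains $D$ times $t$ at which the algorithm outputs $x\mapsto x_{i_j}$ and $\Lambda_t\le R$.*

*Proof.* Condition on $i_j=i$, and extend the sequence of examples indefinitely. Let $\tau$ be the first time after $c-w$ with $W_\tau(i)>400$. It is finite almost surely, since $J_j>0$. We apply the maximal inequality for nonnegative submartingales three times.

First, $\sum_{i'\in I\setminus\{i\}}W_t(i')$ is a martingale with mean at most $1$. With probability at least $19/20$, it stays below $20$ at all times.

Second, $\mathbb E_{P_j}[1/\rho_i]=1$, so $W_\tau(i)/W_{\tau+s}(i)$ is a martingale in $s$ with mean $1$. With probability at least $19/20$, we have $W_{\tau+s}(i)\ge W_\tau(i)/20>20$ for all $s\ge0$.

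Third, $\mathbb E_{P_j}\rho_i=\mathbb E_{P_{j-1}}\rho_i^2\in[1,1+4\gamma^2]$. So $W_{\tau+s}(i)/W_\tau(i)$ is a submartingale whose mean at $s=D$ is at most $e^{4\gamma^2D}\le T^{1/10}$. With probability at least $19/20$, this ratio is at most $20T^{1/10}$ for all $s\le D$.

These three events, both events of Lemma A.1, and the correctness of the guesses in (3) hold together with probability at least $1-3/20-2T^{-3}-2/T\ge0.8$. Assume that they do.

Lemma A.1 gives $\tau\le c+w$ and $W_{\tau-1}(i)\le400$. Since $\rho_i\le3/2$, we get $W_\tau(i)\le600$. For $\tau\le t\le\tau+D$, coordinate $i$ is therefore the unique coordinate of largest weight in $I$, and $\Lambda_t\le12000\,T^{1/10}+20\le R$. Finally, $W_{c+w}(i)\ge T^2>R$ implies $\tau+D<c+w$, so all these times lie in the window. ∎

### A.4 Completing the Proof

Fix an estimator. Suppose we have chosen $i_1,\dots,i_{j-1}$ so that, under $P_{j-1}$, the expected number of bad times in stages $1,\dots,j-1$ is at least $(j-1)D/2$. This holds trivially for $j=1$. If $\mathbb EB_T\ge rD$ under $P_{j-1}$, we are done, so assume otherwise.

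Say that the estimator raises an *alarm* at time $t$ if $|\hat L_t-1/2|>\epsilon$. By (2), every hypothesis output in stage $j$ has risk $1/2$ under $P_{j-1}$. So every alarm in that stage is a bad time, and one of its $Q$ windows satisfies
$$\mathbb P_0(\text{an alarm occurs in the window})\le rD/Q .$$
We plant $i_j$ uniformly in the block of this window.

Let $\nu$ be the first time $t$ in the window at which there is an alarm and $\Lambda_t\le R$, with $\nu=\infty$ if there is none. The event $\{\nu=t\}$ is determined by the seed and the first $t$ examples. Therefore
$$\mathbb P_1(\nu<\infty)=\sum_t\mathbb E_0\big[\Lambda_t\,\mathbb I[\nu=t]\big]\le\frac{R\,rD}{Q}\le\frac{8R\,r^2D}{T^{1/3}} .$$
Since $r^2D\le\epsilon^{-6}\ln T\le T^{1/5}\ln T$, the right-hand side is $O(T^{-1/30}\ln T)$, which is at most $0.1$.

Combining this with Lemma A.3, with probability at least $0.7$ there are $D$ times in the window at which the algorithm outputs $x\mapsto x_{i_j}$ and no alarm is raised. At each such time $\hat L_t\ge1/2-\epsilon$, while the true risk is at most $1/2-5\epsilon/2$ by (2). All these times are bad.

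It remains to check that the earlier failures persist. By (2), planting $i_j$ does not change the risk of any hypothesis that can be output in stages $1,\dots,j-1$. The number of bad times in those stages is thus the same function of the seed and the first $c-w$ examples under $\mathbb P_0$ and under $\mathbb P_1$. This function is bounded by $T$, so by Lemma A.2 its expectation changes by at most $3T^{-2}$.

Under $\mathbb P_1$, the expected number of bad times in stages $1,\dots,j$ is therefore at least
$$\frac{(j-1)D}2-\frac3{T^2}+0.7D\ge\frac{jD}2 .$$
Some fixed choice of $i_j$ attains this average, which completes the induction step. After at most $r$ steps we obtain a distribution with uniform marginal for which
$$\mathbb EB_T\ge\frac{rD}2\ge\frac{\ln T}{2560\,\gamma^4}.$$
As $\gamma=10\epsilon$, the theorem follows. ∎
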